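\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\xs}{x^\sharp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Deep SUNLayers: Order, chaos and the limits of denoising with generative networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generative network denoises a signal by a search for the closest output in its range. We determine for which smooth activation functions $\theta$ this search remains tractable as a random network of finite width becomes deep. If $\E\theta'(Z)^2\le\E\theta(Z)^2$ for a standard Gaussian $Z$, then a width that is polynomial in the depth and nearly linear in the latent dimension gives a benign landscape. Otherwise there is a sharp logarithmic depth beyond which exponentially many spurious minimizers appear, even without noise. For wide networks of this second kind we also locate a computational threshold. A smoothing algorithm tolerates exponentially more noise than the landscape does, and low-degree polynomials cannot improve on it beyond logarithmic factors. Exhaustive search tolerates exponentially more noise still.
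\end{abstract}

\section{Introduction}

A generative network $G$ can serve as a prior in an inverse problem \cite{bora}. To denoise $y$, one minimizes $\|G(x)-y\|^2$ over the latent vector $x$ with a local method. Jin, Mixon and Villar \cite{sun} asked which properties of the activation function $\theta$ make this work. In their SUNLayer model each layer has a continuum of neurons and maps a sphere to a sphere. They attach a kernel $g_\theta$ to $\theta$, and show that $g_\theta'>0$ rules out spurious critical points for one layer under small noise.

Positivity of the derivative is preserved when kernels are composed, so one might expect the same condition to govern deep networks. We show that at finite width, or under noise, a second condition decides the matter. We study the end-to-end problem for finite networks of SUNLayer type, with upper and lower bounds that have the same exponential dependence on the depth.

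\subsection{Related works}

Hand and Voroninski \cite{hv} proved that expansive random ReLU networks have a benign landscape, and Heckel, Huang, Hand and Voroninski \cite{hhhv} derived the corresponding denoising rate. The expansivity assumption was weakened in \cite{drz} and removed by Cocola \cite{cocola}, whose widths are proportional to the latent dimension times a large power of the depth. These are sufficient conditions for one activation function. Matzberger and Prochno \cite{mp} determine the information-theoretic cost of depth for ReLU. Inversion is NP-hard for worst-case weights \cite{lei}. For random ReLU priors, on the other hand, statistical-computational gaps have been found to vanish \cite{chv}, and in the architectures of \cite{aubin} they shrink with depth.

The ordered and chaotic phases of random networks, and the two multipliers that we call $\chi$ and $\beta$, come from the theory of signal propagation \cite{poole,schoenholz}. The kernel is the dual activation of \cite{dfs}, and it can be read as the generating function of a branching process \cite{lt}. Closest to our landscape results, Di Lillo \cite{dilillo} showed that the expected number of critical points of a scalar network of infinite width is bounded, polynomial or exponential in the depth, according to the phase. That problem has no planted signal. Our thresholds come from the competition between a signal and this roughness.

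Our algorithm follows the smoothing idea used for tensor PCA in \cite{adgm,bcr}. The construction of spurious minimizers ends with a first moment argument of overlap gap type \cite{gamarnik}. The computational lower bound rests on the cumulant inequality of Schramm and Wein \cite{sw}. Conditioning such bounds on an auxiliary Gaussian observation appears in \cite{li,fjsw}, and our use of a sequence of observations is in the spirit of stochastic localization \cite{eldan}.

\subsection{Main contributions}

Consider a network with latent dimension $n$, width $N$ and depth $L$. Its output has unit norm and is observed with noise of variance $\sigma^2$ per coordinate. Put
\[
\lambda=\frac{\min(N,\sigma^{-2})}{n},\qquad \Lambda=L+\log N,\qquad \chi=\frac{\E\theta'(Z)^2}{\E\theta(Z)^2}.
\]
If $\chi\le1$, then local methods denoise at the rate $\sigma^2n\Lambda$ as soon as $\lambda\ge C\Lambda L^6$ (Theorem~\ref{thm:benign}). If $\chi>1$, a second constant $\beta\in(0,1)$ enters, and three scales separate.
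\begin{center}
\begin{tabular}{llll}
\toprule
Method & Succeeds if & Fails if & \\
\midrule
Benign landscape & $\lambda\gg(\chi/\beta^2)^L$ & $\lambda\le(\chi/\beta^2)^L$ & Theorems \ref{thm:benign}, \ref{thm:spurious}\\
Efficient estimation & $\lambda\gg\beta^{-L}$ & $\lambda\ll\beta^{-L}$ (low degree) & Theorems \ref{thm:alg}, \ref{thm:ld}\\
Global minimization & $\lambda\gg1$ & & Equation \eqref{eq:compare}\\
\bottomrule
\end{tabular}
\end{center}
The symbols $\gg$ and $\ll$ hide powers of $\Lambda$ and of the degree, and the second row concerns wide networks. Without noise, the first row identifies the critical depth
\[
L_*=\frac{\log(N/n)}{\log(\chi/\beta^2)}
\]
up to an additive $O(\log\log N)$. The last two rows show that depth creates an exponentially large gap between low-degree and unrestricted denoising. To our knowledge, neither phenomenon was known for random generative priors.

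\section{Deep SUNLayers: a finite-width model}

Let $W_1\in\R^{N\times n}$ and $W_2,\dots,W_L\in\R^{N\times N}$ have independent standard Gaussian entries. For $x\in S^{n-1}$ define
\[
\Phi_W(u)=\frac{\theta(Wu)}{\|\theta(Wu)\|},\qquad h_0(x)=x,\qquad h_\ell=\Phi_{W_\ell}\circ h_{\ell-1},\qquad G=h_L .
\]
Each layer is a SUNLayer whose continuum of neurons is replaced by $N$ Gaussian ones. With high probability no denominator vanishes (Lemma~\ref{lem:uniform}). Rescaling $\theta$ does not change $G$, so we take $\E\theta(Z)^2=1$. The Gaussian counterpart of the kernel of \cite{sun} is
\[
g(t)=\E\,\theta(Z)\theta(Z_t),\qquad t\in[-1,1],
\]
where $Z,Z_t$ are standard Gaussians with correlation $t$.

Throughout the paper we assume that \emph{$\theta$ is not affine, $\theta'$ is bounded and Lipschitz, and $g'>0$ on $[-1,1]$.} The letters $C,c$ denote positive constants that depend only on $\theta$ and may change from line to line. In a hypothesis, $C$ is sufficiently large and $c$ is sufficiently small. We write $a\asymp b$ for $cb\le a\le Cb$. We always assume
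\begin{equation}\label{eq:standing}
n\ge C,\qquad N\ge Cn\Lambda L^2 .
\end{equation}

\subsection{Denoising}

Fix $\xs\in S^{n-1}$. We know the weights and observe $y=G(\xs)+\sigma z$, where $z$ is an independent standard Gaussian vector and $\sigma\ge0$. The loss and the denoising error on $S^{n-1}$ are
\[
\cL(x)=\|G(x)-y\|^2,\qquad d(x)=\|G(x)-G(\xs)\|.
\]
Since $\|G(x)\|=1$, minimizing $\cL$ is the same as maximizing $F(x)=G(x)\cdot y$. The goal is
\begin{equation}\label{eq:goal}
d(x)^2\le C\sigma^2n\Lambda .
\end{equation}
Up to the factor $\Lambda$, this is the error of projecting onto a known $n$-dimensional subspace.

\section{Preliminaries: Gaussian analysis}

Let $a_k$ be the coefficients of $\theta$ in the orthonormal Hermite basis. Mehler's formula gives (see \cite{dfs})
\[
g(t)=\sum_{k\ge0}a_k^2t^k,\qquad g'(t)=\E\,\theta'(Z)\theta'(Z_t),\qquad g(1)=1,\qquad g'(1)=\chi .
\]
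In particular $g'>0$ whenever $\theta'>0$. Our assumptions give $g\in C^2[-1,1]$ and $g''(1)>0$. Also $g$ is strictly convex on $[0,1]$, and $g(t)>t$ on $(-1,0)$.

\begin{definition}
The activation is \emph{ordered} if $\chi<1$, \emph{critical} if $\chi=1$, and \emph{chaotic} if $\chi>1$. In the chaotic case $g$ has a unique fixed point $q\in[0,1)$, and we set
\[
\beta=g'(q)\in(0,1),\qquad \alpha=\frac{\log(1/\beta)}{\log\chi}.
\]
We write $g_\ell$ for the $\ell$-fold iterate of $g$, and $\xi=g_L$.
\end{definition}

We denote $L^p$ norms by $\|\cdot\|_p$ and Frobenius norms by $\|\cdot\|_F$. The first four facts below can be found in \cite{vershynin}, and the last is \cite[Theorem 2.2]{sw}.

\begin{proposition}\label{prop:tools}
\leavevmode
\begin{enumerate}
\item (Bernstein.) An average of $N$ independent copies of a product of two subgaussian variables, of norms $K_1$ and $K_2$, is within $sK_1K_2$ of its mean with probability at least $1-2e^{-cs^2N}$, for $0<s\le1$.
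\item (Concentration.) The supremum of a bounded centered Gaussian process with variances at most $v$ exceeds its mean by $s$ with probability at most $e^{-s^2/2v}$. The same bound holds for the lower tail.
\item (Sudakov--Fernique.) The expected supremum of a centered Gaussian process is monotone in the variances of its increments.
\item (Consequences of Dudley's bound.) Let $\psi$ be a $K$-Lipschitz map from $S^{n-1}$ to the unit ball, $K\ge2$, and let $\zeta$ be standard Gaussian. With probability at least $1-e^{-2n}$ we have $\sup|\zeta\cdot\psi|\le C\sqrt{n\log K}$, and the oscillation of $\zeta\cdot\psi$ on a given cap of radius $r$ is at most $CKr\sqrt n$.
\item (Schramm--Wein.) Let a scalar $\phi$ and a vector $X$ have all moments, and let $z$ be an independent standard Gaussian vector. Every polynomial $f$ of degree at most $D$ satisfies
\[
\big(\E\,\phi f(X+z)\big)^2\le\E f(X+z)^2\sum_{|\mathbf a|\le D}\frac{\kappa_{\mathbf a}^2}{\mathbf a!},\qquad
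\kappa_{\mathbf a}=\E[\phi X^{\mathbf a}]-\sum_{\mathbf b\lneq\mathbf a}\binom{\mathbf a}{\mathbf b}\kappa_{\mathbf b}\,\E X^{\mathbf a-\mathbf b}.
\]
\end{enumerate}
\end{proposition}

In \cite{sw} the target $\phi$ is a function of $X$. Replacing $\phi$ by $\E[\phi\mid X]$ gives the form above.

\section{Analysis}

We first follow two points and one tangent vector through a single layer.

\begin{lemma}\label{lem:layer}
Fix unit vectors $u,v$ and a vector $a\perp u$, and let $t=u\cdot v$. Let $W$ be a Gaussian matrix with $N$ rows, and put $u^+=\Phi_W(u)$, $v^+=\Phi_W(v)$, $a^+=D\Phi_W(u)a$. For $0<s\le c$, with probability at least $1-Ce^{-cs^2N}$,
\begin{equation}\label{eq:layer}
\begin{aligned}
\big|\|\theta(Wu)\|^2/N-1\big|&\le s, & |u^+\cdot v^+-g(t)|&\le s(1-t),\\
\big|\|a^+\|^2-\chi\|a\|^2\big|&\le s\|a\|^2,\qquad & |a^+\cdot v^+-g'(t)\,a\cdot v|&\le s\|a\|\|u-v\|.
\end{aligned}
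\end{equation}
\end{lemma}

\begin{proof}
Let $U=\theta(Wu)/\sqrt N$, $V=\theta(Wv)/\sqrt N$ and $A=\operatorname{diag}(\theta'(Wu))Wa/\sqrt N$. After multiplication by $\sqrt N$, the coordinates of $U$, $V-U$ and $A$ are subgaussian with norms at most $C$, $C\|u-v\|$ and $C\|a\|$. By Bernstein's inequality, each inner product of these vectors is within $cs$ times the product of the two scales from its mean. The means are
\[
\E\|U\|^2=1,\quad \E\|V-U\|^2=2(1-g(t)),\quad \E(V-U)\cdot(V+U)=0,
\]
\[
\E\|A\|^2=\chi\|a\|^2,\quad \E A\cdot U=0,\quad \E A\cdot(V-U)=g'(t)\,a\cdot v .
\]
The last one is Gaussian integration by parts in the direction $a$. In particular $\big|\|U\|-\|V\|\big|\le cs\|u-v\|$. Now \eqref{eq:layer} follows from the identities
\[
\|u^+-v^+\|^2=\frac{\|V-U\|^2-(\|U\|-\|V\|)^2}{\|U\|\|V\|},\quad
a^+=\frac{A}{\|U\|}-\frac{(A\cdot U)U}{\|U\|^3},\quad
a^+\cdot v^+=\frac{a^+\cdot(V-U)}{\|V\|},
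\]
together with $1-g(t)\le\chi(1-t)$ and $|a\cdot v|\le\|a\|\|u-v\|$.
\end{proof}

Fix a large constant $C_0$ and set
\[
\epsilon=C_0\sqrt{n\Lambda/N},\qquad \nu=C_0\,\sigma\sqrt{n\Lambda}.
\]
By \eqref{eq:standing}, $L\epsilon$ is smaller than any constant we need.

\begin{lemma}\label{lem:uniform}
There is an event $\cE$ for the weights, of probability at least $1-e^{-n}$, with the following properties.
\begin{enumerate}
\item[(a)] On $\cE$, all $\|W_\ell\|\le3\sqrt N$. For all $\ell<L$, all $x\ne x'$ and all $e\perp x$, the bounds \eqref{eq:layer} hold with $s=\epsilon$, $W=W_{\ell+1}$ and $(u,v,a)=(h_\ell(x),h_\ell(x'),Dh_\ell(x)e)$.
\item[(b)] Given weights in $\cE$, with probability at least $1-e^{-n}$ we have $\sigma|z\cdot w|\le\nu\|w\|$ for every chord $w=G(x)-G(x')$ and every tangent vector $w=DG(x)e$.
\end{enumerate}
\end{lemma}

\begin{proof}
The net argument is given in Appendix~\ref{app:uniform}.
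\end{proof}

On $\cE$ the map $h_\ell$ is $C^1$, injective and $C\chi^{\ell/2}$-Lipschitz. Part (b) gives $|\cL(x)-\cL(\xs)-d(x)^2|\le2\nu d(x)$, and hence
\begin{equation}\label{eq:compare}
\cL(x)\le\cL(x')\quad\Longrightarrow\quad d(x)\le d(x')+2\nu .
\end{equation}
Taking $x'=\xs$ shows that a global minimizer satisfies \eqref{eq:goal}, in every phase.

Call $t_0,\dots,t_L\in[-1,1]$ an \emph{approximate orbit} if $|t_{\ell+1}-g(t_\ell)|\le\epsilon(1-t_\ell)$ for all $\ell$. On $\cE$, the overlaps $h_\ell(x)\cdot h_\ell(x')$ form one. Define
\[
\rho(t)=\frac{1-g(t)}{1-t},\qquad \gamma(t)=\frac{g'(t)}{\sqrt{\chi\rho(t)}},\qquad \Gamma=\prod_{\ell<L}\gamma(t_\ell).
\]
Since $\rho(t)$ is the average of $g'$ over $[t,1]$, both $\rho$ and $\gamma$ are positive and Lipschitz on $[-1,1]$, with $\rho\le\rho(1)=\chi$ and $\gamma(1)=1$. In the ordered, critical and chaotic cases respectively, let
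\[
(\Gamma_*,d_*)=(1,1),\qquad (L^{-2},L^{-1/2}),\qquad \big((\beta/\sqrt\chi)^L,1\big).
\]

\begin{lemma}\label{lem:orbit}
Every approximate orbit with $t_0\in[-1/2,1)$ satisfies the following.
\begin{enumerate}
\item[(a)] It stays in $[-1/2,1)$, where $\gamma\le g'/\rho\le1$. Moreover $1-t_\ell=(1+O(L\epsilon))(1-g_\ell(t_0))$.
\item[(b)] $\Gamma\ge c\Gamma_*$. If $\chi\ge1$, then $\Gamma\ge c$ or $1-t_L\ge cd_*^2$, and the latter holds whenever $t_0\le0$.
\item[(c)] Let $\chi>1$. If $t_0\le1/2$, then $\prod_{j=\ell}^{L-1}g'(t_j)\le C\beta^{L-\ell}$. If $1-t_L\le c$, then $1-t_0\le C\chi^{-L}$. For $t\in[-1/2,1)$ and $\ell\le L$,
\begin{equation}\label{eq:xi}
g_\ell'(t)\asymp\beta^\ell(1-t+\chi^{-\ell})^{-1-\alpha},\qquad |g_\ell(t)-q|\le C\beta^\ell(1-t)^{-\alpha}.
\end{equation}
Finally, $|\xi''|\le C\beta^L$ on $[-1/2,1/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
These one-dimensional estimates are proved in Appendix~\ref{app:orbit}.
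\end{proof}

\subsection{Benign landscapes}

\begin{theorem}\label{thm:benign}
Suppose that
\[
\lambda\ \ge\ C\Lambda\cdot\begin{cases}L^2&\text{if }\chi<1,\\ L^6&\text{if }\chi=1,\\ L^2(\chi/\beta^2)^L&\text{if }\chi>1.\end{cases}
\]
With probability at least $1-2e^{-n}$, the bound \eqref{eq:goal} holds for every critical point $x$ of $\cL$ such that
\begin{enumerate}
\item[(a)] $x\cdot\xs\ge-1/2$, or
\item[(b)] $\cL(x)\le\min(\cL(x_0),\cL(-x_0))$ for some $x_0\in S^{n-1}$.
\end{enumerate}
If $\sigma=0$, the only such critical point is $\xs$.
\end{theorem}

Thus gradient flow denoises from any starting point, provided one begins with the better of its two signs.

\begin{proof}
The hypothesis gives $L\epsilon\le c\Gamma_*$ and $\nu\le c\Gamma_*d_*$, with $c$ as small as we wish. We work on the events of Lemma~\ref{lem:uniform}.

(a) Let $x\ne\xs$, and let $e$ be the unit tangent vector at $x$ that points toward $\xs$. Put $u_\ell=h_\ell(x)$, $v_\ell=h_\ell(\xs)$, $t_\ell=u_\ell\cdot v_\ell$ and $w_\ell=Dh_\ell(x)e$. We track the cosine of the angle between the tangent vector and the chord,
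\[
b_\ell=\frac{w_\ell\cdot(v_\ell-u_\ell)}{\|w_\ell\|\|v_\ell-u_\ell\|}=\frac{w_\ell\cdot v_\ell}{\|w_\ell\|\|v_\ell-u_\ell\|}.
\]
Initially $b_0=\sqrt{(1+t_0)/2}\ge1/2$. By \eqref{eq:layer}, a layer multiplies the two norms in the denominator by $\sqrt\chi$ and $\sqrt{\rho(t_\ell)}$, up to factors $1+O(\epsilon)$. The last bound in \eqref{eq:layer} then gives $b_{\ell+1}=\gamma(t_\ell)b_\ell+O(\epsilon)$. Since $\gamma\le1$, the errors are never amplified, and $b_L\ge\Gamma/2-CL\epsilon$.

At a critical point, $0=w_L\cdot y=\|w_L\|\,b_L\,d(x)+\sigma z\cdot w_L$. Therefore
\begin{equation}\label{eq:critical}
(\Gamma/2-CL\epsilon)\,d(x)\le\nu .
\end{equation}
As $\Gamma\ge c\Gamma_*$, this yields $\Gamma d(x)\le4\nu$. If $\Gamma\ge c$, we are done. Otherwise Lemma~\ref{lem:orbit}(b) gives $\Gamma d(x)\ge c\Gamma_*d_*$, which contradicts the bound on $\nu$.

(b) By (a) we may assume $x\cdot\xs<-1/2$. The map $t\mapsto g(t)+\epsilon(1-t)$ is increasing. Its orbit from $-1/2$ is an approximate orbit, and it dominates $t_\ell$. Hence
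\begin{equation}\label{eq:far}
d(x)^2\ge2(1-CL\epsilon)(1-\xi(-1/2)),\qquad\text{and}\qquad d(x)\ge cd_*\ \text{ if }\chi\ge1 .
\end{equation}
One point $x'\in\{\pm x_0\}$ has $x'\cdot\xs\ge0$, so $d(x')^2\le2(1+CL\epsilon)(1-\xi(0))$. By the chain rule and Lemma~\ref{lem:orbit},
\[
\log\frac{1-\xi(-1/2)}{1-\xi(0)}=\int_{-1/2}^0\ \prod_{\ell<L}\frac{g'(g_\ell(t))}{\rho(g_\ell(t))}\,\frac{dt}{1-t}\ \ge\ c\Gamma_* .
\]
Thus $d(x')\le(1-c\Gamma_*)d(x)$, and \eqref{eq:compare} gives $\Gamma_*d(x)\le C\nu$. This is \eqref{eq:goal} when $\chi<1$. When $\chi\ge1$ it contradicts \eqref{eq:far}.

The last assertion holds because $G$ is injective.
\end{proof}

\subsection{Spurious minimizers}

The exponential factor in Theorem~\ref{thm:benign} is necessary, with exactly that base. The next result includes the case $\sigma=0$.

\begin{theorem}\label{thm:spurious}
Let $\chi>1$, $L\ge C$ and $\lambda\le(\chi/\beta^2)^L$. With probability at least $1-Ce^{-n}$, the loss $\cL$ has at least $e^{cnL}$ local minimizers $x$ with $|x\cdot\xs|\le1/4$ and $d(x)^2\ge1-q$.
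\end{theorem}

The idea is that $F$ oscillates by about $\lambda^{-1/2}$ on a typical cap of radius $\chi^{-L/2}$. There are $e^{cnL}$ disjoint caps of this size, so a Gaussian component of $F$ has peaks that are higher by a factor $\sqrt L$.

\begin{proof}
We choose a small $\delta>0$, then a large $R$, and then take $L$ large and $L\epsilon$ small in terms of both. In this proof $C$ and $c$ do not depend on $\delta$ or $R$.

Choose $x_0,x_1$ so that $\xs,x_0,x_1$ are orthonormal. Let $\Omega$ be the cap of angular radius $1/4$ around $x_1$, and let $r=R\chi^{-L/2}$. The concentric cap of radius $1/8$ contains a $3r$-separated set $\mathcal X_0$ with at least $(c/r)^{n-1}\ge e^{cnL}$ points. The closed caps $B_x$ of radius $r$ around these points are disjoint and lie in $\Omega$. On $\cE$, Lemma~\ref{lem:orbit} gives, for $\ell\in\{L-1,L\}$,
\begin{equation}\label{eq:decor}
|h_\ell(x)\cdot h_\ell(x')-q|\le CR^{-2\alpha}+CL\epsilon\le\delta
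\end{equation}
whenever $x,x'\in\Omega\cup\{\xs,x_0\}$ are at angle at least $r$. In particular $d^2\ge1-q$ on $\Omega$. It remains to find many local maximizers of $F$ in $\Omega$.

\medskip\noindent\emph{Step 1: the oscillation on a typical cap.}
Let $K(x)=G(x)\cdot G(\xs)$. Fix $x\in\Omega$ and a unit vector $e\perp x$. Put $w_\ell=Dh_\ell(x)e$, $p_\ell=w_\ell\cdot h_\ell(\xs)$, $t_\ell=h_\ell(x)\cdot h_\ell(\xs)$ and
\[
E_\ell=1_\cE\,|p_{\ell+1}-g'(t_\ell)p_\ell|/\|w_\ell\|.
\]
We have $E_\ell\le2\epsilon$, and Lemma~\ref{lem:layer} gives $\mathbb P(E_\ell>2s)\le Ce^{-cs^2N}$ for $s\le\epsilon$. Hence $\|E_\ell\|_{2n}\le C\sqrt{n/N}$. On $\cE$, Lemma~\ref{lem:orbit}(c) gives $|p_L|\le C\beta^L+C\sum_{\ell<L}\chi^{\ell/2}E_\ell$. By the hypothesis on $\lambda$,
\[
\|1_\cE\,p_L\|_{2n}\le C\big(\beta^L+\chi^{L/2}\sqrt{n/N}\big)\le C\chi^{L/2}\lambda^{-1/2}.
\]
Here $p_L$ is the derivative of $K$ in the direction $e$. Maximizing over a $1/2$-net of at most $5^n$ directions costs a constant factor in $L^{2n}$. So the same bound holds for $1_\cE\|\nabla K(x)\|$.

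If $f$ is $C^1$ on a ball $B\subset\R^{n-1}$ of radius $r$ and $w\in B$, then H\"older's inequality gives Morrey's estimate
\[
\Big|f(w)-\avg_Bf\Big|\le2r\int_0^1\avg_{w+s(B-w)}\|\nabla f\|\,ds\le2r\int_0^1s^{-1/2}ds\ \Big(\avg_B\|\nabla f\|^{2n}\Big)^{1/2n}.
\]
Apply it to $K$ composed with the exponential map at $x\in\mathcal X_0$, which is $1$-Lipschitz. By Fubini, $\|1_\cE\osc_{B_x}K\|_{2n}\le CR\lambda^{-1/2}$. Markov's inequality gives
\begin{equation}\label{eq:quiet}
\mathbb P\big(\cE,\ \osc_{B_x}K>CR\lambda^{-1/2}\big)\le e^{-2n}.
\end{equation}

\medskip\noindent\emph{Step 2: a Gaussian component of $F$.}
We construct a number $\kappa\ge c\delta(n\lambda)^{-1/2}$, a $\sigma$-field $\mathcal G$, $\mathcal G$-measurable maps $f:\Omega\to\R$ and $\psi:\Omega\to\R^N$, and a vector $\zeta$. Given $\mathcal G$, the vector $\zeta$ is standard Gaussian in a subspace that contains $\psi(\Omega)$. With probability $1-Ce^{-n}$ the following will hold.
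\begin{enumerate}
\item[(i)] $|F-f-\kappa\,\zeta\cdot\psi|\le C\delta\kappa\sqrt{nL}$ on $\Omega$.
\item[(ii)] The map $\psi$ is $C\chi^{L/2}$-Lipschitz, and $\|\psi(x)-\psi(x')\|^2=2(1-q)+O(\delta)$ for $x,x'$ at angle at least $r$.
\item[(iii)] $\osc_{B_x}f\le CR\lambda^{-1/2}$ for at least half of the points $x\in\mathcal X_0$.
\end{enumerate}
If $\sigma\ge\delta/\sqrt N$, let $\mathcal G$ be generated by the weights and take $(\kappa,f,\psi,\zeta)=(\sigma,K,G,z)$. Then (i) is trivial, (ii) follows from \eqref{eq:decor}, and (iii) follows from \eqref{eq:quiet} and Markov's inequality.

Suppose now that $\sigma<\delta/\sqrt N$, so that $\lambda=N/n$. By Proposition~\ref{prop:tools}(4), $|F-K|\le C\delta\sqrt{nL/N}$. We extract the Gaussian component from the last layer instead.

Let $Z,Z^\sharp,Z_0$ be standard Gaussians with pairwise correlations $q$, and define
\[
\mu(Z^\sharp,Z_0)=\E\big[\theta'(Z)\big(\theta(Z^\sharp)-q\theta(Z)\big)\,\big|\,Z^\sharp,Z_0\big],\qquad \kappa_0=\E|\mu| .
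\]
The conditional law of $Z$ depends only on $S=Z^\sharp+Z_0$. Thus $\mu=\theta(Z^\sharp)\mu_1(S)-\mu_2(S)$, where $(\E\mu_1)^2=g'(0)>0$. Given $S$, the variable $\theta(Z^\sharp)$ is not constant. Hence $\kappa_0>0$. Let $\varphi\in\{\pm1\}$ be the sign of $\mu$, and let $\kappa=\kappa_0/\sqrt N$.

Write $W=W_L$, $u=h_{L-1}(x)$, $u^\sharp=h_{L-1}(\xs)$ and $u_0=h_{L-1}(x_0)$. Let $P$ be the orthogonal projection onto $\{u^\sharp,u_0\}^\perp$, and set
\[
\omega=\varphi(Wu^\sharp,Wu_0)/\sqrt N,\qquad \zeta=PW^\top\omega,\qquad \psi(x)=Pu,
\]
with $\varphi$ applied coordinatewise. Condition on the earlier layers, $Wu^\sharp$ and $Wu_0$. Then $\omega$ is a fixed unit vector. The vector $\zeta$ is standard Gaussian in the range of $P$ and is independent of $W-\omega\zeta^\top$. Let $\tilde\zeta$ be a conditionally independent copy of $\zeta$, and let $\tilde G$ be the network whose last matrix is
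\[
\tilde W=W+\omega(\tilde\zeta-\zeta)^\top .
\]
This network has the same law as $G$, so we may assume that its weights also lie in $\cE$. Moreover $\tilde W$ and $W$ agree on $u^\sharp$ and $u_0$. Let $\mathcal G$ be generated by the earlier layers, $\tilde W$ and $\tilde\zeta$, and put
\[
\tilde K(x)=\tilde G(x)\cdot\tilde G(\xs),\qquad f=\tilde K-\kappa\,\tilde\zeta\cdot\psi .
\]
Given $\mathcal G$, the vector $\zeta$ is still standard Gaussian in the range of $P$. Property (ii) follows from \eqref{eq:decor}, which also shows that $P$ changes $h_{L-1}(x)-h_{L-1}(x')$ by $O(\delta)$. Property (iii) follows from \eqref{eq:quiet} for $\tilde K$, Proposition~\ref{prop:tools}(4) and Markov's inequality.

For (i), note that $Wu=\tilde Wu+b\omega$, where $b=(\zeta-\tilde\zeta)\cdot\psi(x)$. Proposition~\ref{prop:tools}(4) gives $|b|\le C\sqrt{nL}$ for all $x$. Let $U(s)=\theta(\tilde Wu+s\omega)/\sqrt N$. The entries of $\omega$ are $\pm N^{-1/2}$, so $U'$ is bounded by $C/\sqrt N$ and is $C/N$-Lipschitz. Expanding $U(b)/\|U(b)\|$ gives
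\[
K(x)=\tilde K(x)+b\,\frac{U'(0)\cdot\big(\tilde G(\xs)-\tilde K(x)\tilde G(x)\big)}{\|U(0)\|}+O(b^2/N).
\]
By \eqref{eq:layer} and \eqref{eq:decor}, the coefficient of $b$ equals $N^{-1/2}(T(x)+O(\delta))$, where
\[
T(x)=\frac1N\sum_{i=1}^N\varphi(\tilde w_i\cdot u^\sharp,\tilde w_i\cdot u_0)\,\theta'(\tilde w_i\cdot u)\big(\theta(\tilde w_i\cdot u^\sharp)-q\theta(\tilde w_i\cdot u)\big)
\]
and the $\tilde w_i$ are the rows of $\tilde W$. Given the earlier layers, this is an average of independent subgaussian variables. It is $e^{C\Lambda}$-Lipschitz in $x$, as is its mean. A union bound over a net of size $e^{Cn\Lambda}$ shows that $T$ is uniformly within $C\epsilon$ of its mean.

That mean is a smooth function of the Gram matrix of $(u,u^\sharp,u_0)$. By \eqref{eq:decor}, this matrix is within $O(\delta)$ of the nondegenerate covariance of $(Z,Z^\sharp,Z_0)$. Hence $T=\kappa_0+O(\delta)$ on $\Omega$. Since $\sqrt{nL/N}\le\delta$, we obtain $K=\tilde K+\kappa b+O(\delta\sqrt{nL/N})$, which proves (i).

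\medskip\noindent\emph{Step 3: high peaks are isolated.}
Condition on $\mathcal G$, and assume (ii) and (iii). From the points in (iii), form $M$ disjoint groups of $M$ points each, where $M\ge e^{cnL}$. Fix a group $\mathcal X$, let $\bar\psi$ be the average of $\psi$ over $\mathcal X$, and put
\[
H(w)=\frac{\zeta\cdot(\psi(w)-\bar\psi)}{\sqrt{1-q}},\qquad h=\sqrt{2\log M}.
\]
We have the identity
\[
\|\psi(w)-\bar\psi\|^2=\avg_{x\in\mathcal X}\|\psi(w)-\psi(x)\|^2-\tfrac12\avg_{x,x'\in\mathcal X}\|\psi(x)-\psi(x')\|^2 .
\]
With (ii), it shows that $H$ has variance $1+O(\delta)$ at each $x\in\mathcal X$ and on each $\partial B_x$. Increments of $H$ between points at angle at least $r$ have variance $2+O(\delta)$. Therefore $H(x)+H(w)$ has variance at most $9/4$ for $w\in\partial B_x$.

Sudakov--Fernique comparison with independent variables gives $\E\max_{\mathcal X}H\ge0.95h$. By concentration, $\max_{\mathcal X}H\ge0.9h$ with probability $1-M^{-c}$. On the other hand, for each $x\in\mathcal X$, parts (2) and (4) of Proposition~\ref{prop:tools} give
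\[
\mathbb P\Big(\max_{w\in\partial B_x}\big(H(x)+H(w)\big)>1.6h+CR\sqrt n\Big)\le e^{-(1.6h)^2/4.5}\le M^{-1.1}.
\]
Take a union bound over $\mathcal X$. With probability $1-2M^{-c}$, the maximizer $x$ of $H$ in $\mathcal X$ satisfies
\[
H(x)-H(w)=2H(x)-\big(H(x)+H(w)\big)\ge0.2h-CR\sqrt n\qquad\text{for all }w\in\partial B_x .
\]
By Markov's inequality, this happens in at least half of the groups with probability $1-4M^{-c}\ge1-e^{-n}$. For such $x$ and $w$, properties (i) and (iii) give
\[
F(x)-F(w)\ge\kappa\sqrt n\,\big(c\sqrt L-C\delta\sqrt L-CR/\delta\big)>0 .
\]
So the maximum of $F$ over $B_x$ is attained in the interior. This produces $M/2$ distinct local minimizers of $\cL$ in $\Omega$.
\end{proof}

\subsection{Denoising by smoothing}

A rough landscape does not yet make denoising hard. In this subsection and the next we assume
\begin{equation}\label{eq:wide}
\chi>1,\qquad N\ge Cn^3\Lambda L^2\beta^{-2L},
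\end{equation}
and we fix weights in $\cE$. Such widths can be polynomial in $n$ when $L=O(\log n)$. Put $\vartheta=\beta^L/n$. Then $L\epsilon\le\vartheta$, and Lemma~\ref{lem:orbit}(a) gives
\begin{equation}\label{eq:kernel}
|G(x)\cdot G(x')-\xi(x\cdot x')|\le C\vartheta\qquad\text{whenever }x\cdot x'\ge-1/2 .
\end{equation}

The algorithm estimates the slope of $F$ on spheres of shrinking radius. Let $r_k=(\pi/2)(0.8)^k$. Let $J\le CL$ be the first index with $r_J\le c_1\chi^{-L/2}$, where $c_1$ is a small constant.
\begin{enumerate}
\item Draw standard Gaussian vectors $z_0,\dots,z_{J-1}$, with average $\bar z$, and set $y_k=y+\sigma\sqrt J(z_k-\bar z)$.
\item Start from any $x_0$. For $k=0,\dots,J-1$, draw independent uniform unit vectors $u_1,\dots,u_N\perp x_k$ and set
\[
v_k=\frac1N\sum_{i=1}^N\big(y_k\cdot G(x_k\cos r_k+u_i\sin r_k)\big)\,u_i,\qquad
x_{k+1}=x_k\cos\frac{r_k}4+\frac{v_k}{\|v_k\|}\sin\frac{r_k}4 .
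\]
\item Repeat from $-x_0$, and output the endpoint $\hat x$ with the smaller loss.
\end{enumerate}
This takes $O(LN)$ evaluations of the network.

\begin{theorem}\label{thm:alg}
Assume \eqref{eq:wide}, $n\ge CL$ and $\sigma^2\le c\beta^L/(n\Lambda)$. With probability at least $0.99$ we have $\|\hat x-\xs\|\le C\chi^{-L/2}$, and every critical point $x$ with $\cL(x)\le\cL(\hat x)$ satisfies \eqref{eq:goal}.
\end{theorem}

\begin{proof}
A covariance computation shows that the $y_k$ are independent, with law $N(G(\xs),J\sigma^2I)$. Consider the run that starts at angle at most $\pi/2$ from $\xs$. We show by induction that the angle $\phi$ between $x_k$ and $\xs$ is at most $r=r_k$. If $\phi<r/2$, the next angle is at most $3r/4$ in any case. So assume $r/2\le\phi\le r$, and write $\xs=x_k\cos\phi+e\sin\phi$ with $e\perp x_k$.

Let $A=\beta^Lr^{-2\alpha}\ge c\beta^L$ and $\xi_\phi(s)=\xi(\cos r\cos\phi+s\sin r\sin\phi)$. For $|s|\le1/2$, the argument $t$ of $\xi$ satisfies $t\ge-1/2$ and $1-t\asymp r^2$. So \eqref{eq:xi} gives $\xi_\phi'(s)\asymp A$. For a uniform unit vector $u\perp x_k$, the variable $s=u\cdot e$ is symmetric with variance $1/(n-1)$, and $\mathbb P(|s|>1/2)\le Ce^{-cn}\le\vartheta^2$. Therefore
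\[
S(\phi):=\E[s\,\xi_\phi(s)]\asymp A/n .
\]
Let $M=\E[u\,G(x_k\cos r+u\sin r)^\top]$. Every scalar function $E$ satisfies $\|\E[uE(u)]\|\le\|E\|_2/\sqrt{n-1}$. With \eqref{eq:kernel} and rotational symmetry, we get
\[
\|MG(\xs)-S(\phi)e\|\le\frac{C\vartheta}{\sqrt n}\le\frac{S(\phi)}{100},\qquad \|M\|_F^2\le S(r)+C\vartheta\le\frac{CA}{n}.
\]
Since $y_k$ is independent of $x_k$,
\[
\E\|v_k-MG(\xs)\|^2\le J\sigma^2\|M\|_F^2+(1+J\sigma^2)/N .
\]
By Chebyshev's inequality, $\|v_k-S(\phi)e\|\le S(\phi)/50$, except with probability at most $C(Ln\sigma^2/A+n^2/(NA^2))$. In that case $v_k$ makes an angle less than $1/5$ with $e$. The next angle is then at most $\phi-r/4+r/20\le0.8r$.

The numbers $A$ grow geometrically in $k$. So the failure probabilities sum to at most
\[
C\big(Ln\sigma^2\beta^{-L}+n^2\beta^{-2L}/N\big)\le0.005 .
\]
Outside this event $d(x_J)\le C\chi^{L/2}r_J\le Cc_1$, with $C$ independent of $c_1$. By \eqref{eq:compare}, every $x$ with $\cL(x)\le\cL(\hat x)$ has $d(x)\le Cc_1+2\nu$, which is as small as we wish. Then \eqref{eq:far} forces $x\cdot\xs\ge-1/2$. Lemma~\ref{lem:orbit} gives $\|x-\xs\|\le C\chi^{-L/2}$ and $\Gamma\ge c$. If $x$ is critical, \eqref{eq:critical} gives $d(x)\le C\nu$.
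\end{proof}

\subsection{Low-degree denoisers}

Polynomials of degree polylogarithmic in $n$ are a standard proxy for efficient estimators \cite{sw}. We show that they cannot improve on the noise level of Theorem~\ref{thm:alg} by more than logarithmic factors. Their coefficients may depend on the weights in any way.

\begin{theorem}\label{thm:ld}
Assume \eqref{eq:wide} and $n\ge CD(L+\log n)$, where $D\ge1$. Let $\xs$ be uniform on $S^{n-1}$, let $\sigma>0$, and put
\[
\eta=\frac1n+(D\log n)^3\,\frac{\beta^L}{n\sigma^2}.
\]
All polynomial maps $f_1:\R^N\to\R^n$ and $f_2:\R^N\to\R^N$ of degree at most $D$ satisfy
\[
\E\|f_1(y)-\xs\|^2\ge1-C\eta,\qquad \E\|f_2(y)-G(\xs)\|^2\ge1-q-C\beta^L-C\eta .
\]
\end{theorem}

Estimators that ignore $y$ already achieve the errors $1$ and $1-q+O(\beta^L)$.

For a random vector $r$ with an independent copy $r'$, put $[r]=\|r\cdot r'\|_{2D}^{1/2}$. This is a seminorm. Indeed, for independent $r$ and $\tilde r$,
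\[
\E(r\cdot\tilde r)^{2D}=\langle\E r^{\otimes2D},\E\tilde r^{\otimes2D}\rangle\le([r][\tilde r])^{2D},
\]
and the triangle inequality follows by expanding the inner product of two sums.

\begin{lemma}\label{lem:cumulant}
Let $\phi$ and $r$ be random vectors with all moments, with $\|\phi\|=1$, and let $z$ be an independent standard Gaussian vector. For $s>0$, every polynomial map $f$ of degree at most $D$ satisfies
\[
\E\|f(r+sz)-\phi\|^2\ge1-\|\E\phi\|^2-8D[r]^2/s^2 .
\]
\end{lemma}

\begin{proof}
We may take $s=1$ and $8D[r]^2\le1$. Apply Proposition~\ref{prop:tools}(5) to each coordinate of $\phi$. Collect the cumulants with $|\mathbf a|=j$ in a tensor $\kappa_j$, indexed by a coordinate of $\phi$ and $j$ ordered coordinates of $r$. The error is then at least $1-\sum_{j\le D}\|\kappa_j\|_F^2/j!$, where $\kappa_0=\E\phi$.

We have $\|\E\,\phi\otimes r^{\otimes j}\|_F^2=\E(\phi\cdot\phi')(r\cdot r')^j\le[r]^{2j}$, and likewise $\|\E r^{\otimes j}\|_F\le[r]^j$. The recursion for the cumulants gives
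\[
\|\kappa_j\|_F\le[r]^j+\sum_{i<j}\binom ji\|\kappa_i\|_F[r]^{j-i}.
\]
By induction $\|\kappa_j\|_F\le j!\,2^j[r]^j$. The terms with $j\ge1$ therefore sum to at most $\sum_{j\ge1}(4D[r]^2)^j\le8D[r]^2$.
\end{proof}

A direct application to the centered signal would lose a factor $\sqrt n$, because of the linear part of $G$. We remove that part by revealing a weak observation of the latent vector. This changes the posterior and creates a new, smaller linear part, so we repeat the operation $\log_2n$ times.

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
Write $\xs=X/\|X\|$ with $X\sim N(0,I_n)$, and $G(X)=G(\xs)$. Let $p=2D$, $J=\lceil\log_2n\rceil$ and $\tau=C_2(D\log n)^3\vartheta/\sigma^2$, where $C_2$ is a large constant. We may assume $\tau\le1/100$, since otherwise there is nothing to prove.

\medskip\noindent\emph{Step 1: auxiliary observations.}
For $1\le k\le J$ let $Y_k=\sqrt{\tau_k}X+\zeta_k$, with $\tau_k=2^{-k}\tau$ and independent standard Gaussian vectors $\zeta_k$. Given $Y_1,\dots,Y_k$, the law of $X$ is
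\[
\pi_k=N(m_k,s_k^2I),\qquad s_k^{-2}=1+\tau_1+\dots+\tau_k,
\]
and $\pi_0$ is the prior. Put $\mu_k=1-s_k^2\le\tau$, so that $\mu_k-\mu_{k-1}\le2^{-k}$. The tower property gives $\E\,m_j\cdot m_k=n\mu_{\min(j,k)}$. By Bernstein's inequality, with probability at least $1-1/n$,
\begin{equation}\label{eq:good}
m_j\cdot m_k/n=\mu_{\min(j,k)}+O\big(\sqrt{\log n/n}\big)\qquad\text{for all }0\le j,k\le J .
\end{equation}

Assume \eqref{eq:good}, and let $X\sim\pi_j$ and $X'\sim\pi_k$ be independent. The vector $V=(X\cdot X',\|X\|^2,\|X'\|^2)/n$ has mean $(\mu_{\min(j,k)},1,1)+O(\sqrt{\log n/n})$. For $2\le l\le p$, the deviation $V-\E V$ has $L^{2l}$ norm at most $C\sqrt{l/n}$. Its length exceeds $1/10$ with probability at most $Ce^{-cn}$. Within that distance of $\E V$, the first and second derivatives of $\xi(V_1/\sqrt{V_2V_3})$ are $O(\beta^L)$, by Lemma~\ref{lem:orbit}(c).

We expand this function to first order around $\E V$ and use \eqref{eq:kernel}. For suitable functions $\Psi$ and $\Psi'$,
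\begin{equation}\label{eq:taylor}
G(X)\cdot G(X')=\frac{b_{jk}}n\,X\cdot X'+\Psi(X)+\Psi'(X')+\mathcal R,\qquad \|\mathcal R\|_l\le Cl\vartheta,
\end{equation}
where $b_{jk}=\xi'(\mu_{\min(j,k)})+O(\beta^L\sqrt{\log n/n})$. On the exceptional event we used $|\mathcal R|\le C(1+\|V-\E V\|)$. That event contributes at most $Ce^{-cn/p}\le\vartheta$, by the hypothesis on $n$.

\medskip\noindent\emph{Step 2: the linear parts.}
The best affine approximation of $G$ under $\pi_k$ has slope $B_k=s_k^{-2}\E_{\pi_k}[G(X)(X-m_k)^\top]$. Multiply \eqref{eq:taylor} by $(X-m_j)(X'-m_k)^\top$ and take expectations. The terms $\Psi$ and $\Psi'$ vanish, and Bessel's inequality bounds the contribution of $\mathcal R$. Thus, under \eqref{eq:good},
\[
\big\|B_j^\top B_k-n^{-1}\xi'(\mu_{\min(j,k)})I\big\|_F\le C\vartheta\sqrt{\log n}.
\]
Let $\Delta_0=B_0$ and $\Delta_k=B_k-B_{k-1}$. Put $e_0=\xi'(0)/n$ and $e_k=(\xi'(\mu_k)-\xi'(\mu_{k-1}))/n$. Then
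\[
\|\Delta_k^\top\Delta_k-e_kI\|_F\le C\vartheta\sqrt{\log n},\qquad 0\le e_k\le C2^{-k}\vartheta .
\]
For $k<J$, obtain $\tilde\Delta_k$ from $\Delta_k$ by setting to zero all singular values larger than $\sqrt{2e_k}$. Put $\tilde\Delta_J=0$ and $Q_k=\Delta_k-\tilde\Delta_k$. A removed singular value $s$ satisfies $s^2\le2(s^2-e_k)$, and $e_J\sqrt n\le C\vartheta$. Hence, under \eqref{eq:good},
\begin{equation}\label{eq:leftover}
\|Q_k^\top Q_k\|_F\le C\vartheta\sqrt{\log n}\qquad(0\le k\le J).
\end{equation}
Whether or not \eqref{eq:good} holds, $\tilde\Delta_{k-1}$ is a function of $Y_1,\dots,Y_{k-1}$, and
\[
\|\tilde\Delta_{k-1}\|^2/\tau_k\le C\vartheta/\tau\le\sigma^2/(2J).
\]

\medskip\noindent\emph{Step 3: absorbing the linear parts in the noise.}
Let $w_0,\dots,w_J$ be fresh standard Gaussian vectors in $\R^N$, and define
\[
z_k=\frac{\tilde\Delta_{k-1}\zeta_k}{\sqrt{\tau_k}}+\Big(\frac{\sigma^2}{2J}I-\frac{\tilde\Delta_{k-1}\tilde\Delta_{k-1}^\top}{\tau_k}\Big)^{1/2}w_k\qquad(1\le k\le J).
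\]
Given $X$ and all variables of smaller index, $z_k$ has law $N(0,\frac{\sigma^2}{2J}I)$. So we may realize the observation as $y=G(X)+\sum_{k=1}^Jz_k+\sigma w_0/\sqrt2$.

Let $\mathcal F$ be generated by all $Y_k$ and $w_k$ with $k\ge1$. Given $\mathcal F$, we have $X\sim\pi_J$, and $w_0$ is independent of $X$. Let $\Pi$ be the projection in $L^2(\pi_J)$ onto the orthogonal complement of the affine functions. Substituting $\zeta_k=Y_k-\sqrt{\tau_k}X$ and $B_J=\sum_k\Delta_k$ gives
\[
y=r+\frac{\sigma}{\sqrt2}\,w_0+(\text{an $\mathcal F$-measurable vector}),\qquad
r=\Pi G(X)+\sum_{k=0}^JQ_k(X-m_J).
\]
Thus, given $\mathcal F$, a polynomial in $y$ is a polynomial of the same degree in $r+\sigma w_0/\sqrt2$.

\medskip\noindent\emph{Step 4: the residual is small.}
Condition on $\mathcal F$ and assume \eqref{eq:good}. The $L^p$ norm of an affine function of a Gaussian vector is at most $C\sqrt p$ times its $L^2$ norm. So $\Pi$ has norm at most $C\sqrt p$ on $L^p$. Apply $\Pi$ in both variables of \eqref{eq:taylor}, with $j=k=J$. Only $\mathcal R$ survives, and hence $[\Pi G(X)]^2\le Cp^2\vartheta$.

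The moment bound for Gaussian bilinear forms gives $[Q_k(X-m_J)]^2\le Cp\|Q_k^\top Q_k\|_F$. By \eqref{eq:leftover} and the triangle inequality,
\[
[r]^2\le CD^2(\log n)^3\vartheta .
\]
Lemma~\ref{lem:cumulant} now shows that the conditional error for a unit vector $\phi=\phi(X)$ is at least $1-\|\E[\phi\mid\mathcal F]\|^2-C\tau$.

For $\phi=\xs$ we have
\[
\E\|\E[\phi\mid\mathcal F]\|^2\le2\mu_J+2\E\|\xs-X/\sqrt n\|^2\le2\tau+C/n .
\]
For $\phi=G(X)$, under \eqref{eq:good}, the bounds \eqref{eq:xi} and \eqref{eq:kernel} give
\[
\|\E[\phi\mid\mathcal F]\|^2=\E_{\pi_J\otimes\pi_J}\,G(X)\cdot G(X')\le q+C\beta^L .
\]
Averaging over $\mathcal F$ proves both claims, since \eqref{eq:good} fails with probability at most $1/n$.
\end{proof}

For example, fix $k>0$, and take $L=\lceil k\log n/\log(1/\beta)\rceil$ and $N=\lceil n^{2k+4}\rceil$. Up to logarithmic factors, global minimization denoises until $\sigma^2\approx n^{-1}$. Polynomials of polylogarithmic degree already fail beyond $\sigma^2\approx n^{-1-k}$. The gap can therefore be any power of $n$ for networks of polynomial size.

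\section{Common activation functions}

The following functions all have a positive, bounded and Lipschitz derivative, so our results apply to them. The formulas for $\theta$ refer to the functions before rescaling.
\begin{center}
\begin{tabular}{lll}
\toprule
Activation & Phase & Reason\\
\midrule
softplus, sigmoid & ordered & $0<\theta'<\theta$ pointwise\\
tanh, erf & chaotic & $\E\theta=0$ and the strict Gaussian Poincar\'e inequality\\
ELU & chaotic & $\E\theta'^2-\E\theta^2=2\sqrt e\,\mathbb P(Z>1)-\tfrac12>0$\\
\bottomrule
\end{tabular}
\end{center}
For erf one has $g(t)=\arcsin(2t/3)/\arcsin(2/3)$. This gives $\chi\approx1.226$, $\beta\approx0.914$ and $L_*\approx2.6\log(N/n)$.

The one-layer comparison in \cite{sun} favors tanh and ELU over softplus and sigmoid. At large depth, it is the first pair that produces spurious minimizers. The ordered phase has a different cost: the range of $G$ has diameter $O(\chi^{L/2})$, so \eqref{eq:goal} is informative only for exponentially small noise. The critical phase avoids both costs.

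Every admissible $\theta$ can be made critical by adding a constant. Indeed, $\E\theta'^2/\E(\theta+b)^2$ exceeds $1$ at $b=-\E\theta$ and tends to $0$ as $b\to\infty$. The condition $g'>0$ does not depend on $b$.

\section{Discussion and open problems}

Theorem~\ref{thm:spurious} concerns the landscape. It does not show that gradient descent from a random point is trapped, and the threshold for that event remains open. Theorem~\ref{thm:ld} is unconditional for polynomials, but for general efficient algorithms it is only evidence.

We do not know the best powers of $L$ in the ordered and critical cases of Theorem~\ref{thm:benign}. We also do not know how far the width in \eqref{eq:wide} can be reduced. ReLU has $\chi=1$, which agrees with the polynomial widths of \cite{cocola}, but it is not smooth enough for our proofs.

Finally, our weights are random. The quantity behind Theorem~\ref{thm:benign} is the angle between a tangent vector and a chord, and it can be measured layer by layer in any generator. It would be interesting to know whether its decay predicts the success of local methods in trained networks.

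\appendix

\section{Proof of Lemma~\ref{lem:uniform}}\label{app:uniform}

Each $\|W_\ell\|$ exceeds $3\sqrt N$ with probability at most $e^{-N/2}$. If $\|W\|\le3\sqrt N$, then on the set where $\|\theta(Wu)\|\ge\sqrt N/2$ the map $\Phi_W$ is $C$-Lipschitz. On the same set its derivative
\[
D\Phi_W(u)=\frac{(I-\Phi_W(u)\Phi_W(u)^\top)\operatorname{diag}(\theta'(Wu))\,W}{\|\theta(Wu)\|}
\]
is bounded by $C$ and is $C\sqrt N$-Lipschitz.

Take $e$ to be a unit vector. Write $x'=x\cos\phi+e'\sin\phi$, with a unit vector $e'\perp x$ and $0<\phi\le\pi$. The parameters $(x,e,e',\phi)$ range over a bounded subset of $\R^{3n+1}$. Suppose that (a) holds for the first $\ell$ layers. Then
\begin{equation}\label{eq:three}
h_\ell(x),\qquad Dh_\ell(x)e,\qquad \frac{h_\ell(x')-h_\ell(x)}{\phi}
\end{equation}
are bounded by $e^{C\Lambda}$ and are $e^{C\Lambda}$-Lipschitz in the parameters. For the third vector, this holds because it is an average of derivatives along the geodesic from $x$ to $x'$. By \eqref{eq:layer} and $\rho\ge c$, all three vectors have norm at least $e^{-C\Lambda}$. These constants do not depend on $C_0$.

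Take an $e^{-C'\Lambda}$-net of the parameter set, with $C'$ large. It has at most $e^{Cn\Lambda}$ points. Condition on the first $\ell$ layers, and apply Lemma~\ref{lem:layer} with $s=\epsilon/2$ at each point of the net. If $C_0$ is large, this fails with probability at most $e^{-2n\Lambda}$.

The first bound in \eqref{eq:layer} extends from the net to all $x$ by Lipschitz continuity. Consequently the vectors \eqref{eq:three} for layer $\ell+1$ are also bounded by $e^{C\Lambda}$ and $e^{C\Lambda}$-Lipschitz. The other three bounds say that
\[
\frac{\|v^+-u^+\|^2}{\|v-u\|^2}-\rho(t),\qquad \frac{\|a^+\|^2}{\|a\|^2}-\chi,\qquad
\frac{a^+\cdot(v^+-u^+)-g'(t)\,a\cdot(v-u)}{\|a\|\|v-u\|}
\]
are at most $s$ in absolute value. After dividing the chords by $\phi$, we see that these functions are $e^{C\Lambda}$-Lipschitz in the parameters. Since $\epsilon\ge e^{-\Lambda}$, the bounds hold everywhere with $s=\epsilon$. Induction and a union bound over the layers prove (a).

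The normalized chords and tangent vectors of $G$ are $e^{C\Lambda}$-Lipschitz functions of the same parameters. They therefore have a $1/N$-net of size $e^{Cn\Lambda}$. A Gaussian union bound on this net, together with $\|z\|\le2\sqrt N$, proves (b). \qed

\section{Proof of Lemma~\ref{lem:orbit}}\label{app:orbit}

Put $u_\ell=1-t_\ell$, so that $u_{\ell+1}=(1+O(\epsilon))\rho(t_\ell)u_\ell$. Both maps $t\mapsto g(t)\pm\epsilon(1-t)$ are increasing.

\medskip\noindent\emph{Part (a).}
The interval $[-1/2,1)$ is invariant because $g(-1/2)>-1/2$. The inequality $g'\le\rho$ follows term by term from $kt^{k-1}(1-t)\le1-t^k$. For $t\ge0$ this is convexity. For $-1/2\le t<0$ it is clear when $k$ is even or $k=1$. For $k=3$ it reads $(1-t)^2(1+2t)\ge0$. For odd $k\ge5$ the left side is at most $3k2^{-k}<1$. Also $\gamma\le g'/\rho$, because $\rho\le\chi$.

In the coordinate $\log(1-t)$, the map $g$ has derivative $g'/\rho\in(0,1]$. Each step adds an error $O(\epsilon)$ in this coordinate, which proves (a).

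\medskip\noindent\emph{Ordered case.}
Here $u_\ell\le2(\chi+\epsilon)^\ell$ and $|\log\gamma(t_\ell)|\le Cu_\ell$. Hence $\Gamma\ge c$.

\medskip\noindent\emph{Critical case.}
With $b=g''(1)>0$, we have
\[
\rho(1-u)=1-\tfrac12bu+o(u),\qquad \gamma(1-u)=1-\tfrac34bu+o(u).
\]
So $\gamma\ge\rho^2$ on some interval $[t_*,1]$. Since $\rho\le1-c$ on $[-1/2,t_*]$, the orbit enters $[t_*,1]$ within $C$ steps and stays there. Thus $\Gamma\ge c\prod_\ell\rho(t_\ell)^2\ge c(u_L/u_0)^2$.

Moreover $1/u_{\ell+1}\le(1+C\epsilon)(1/u_\ell+C)$, which gives $u_L\ge cu_0/(1+Lu_0)$. Hence $\Gamma\ge cL^{-2}$. If $u_0\le1/L$ then $\Gamma\ge c$, and if $u_0\ge1/L$ then $u_L\ge c/L$.

\medskip\noindent\emph{Chaotic case.}
Choose $t_*\in(\max(q,1/2),1)$ with $\rho\ge(1+\chi)/2$ on $[t_*,1]$. Let $k$ be the first index with $t_k\le t_*$, or $k=L$ if there is none. Before time $k$ the numbers $u_\ell$ grow geometrically, so $\sum_{\ell<k}u_\ell\le C$.

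The interval $[-1/2,t_*]$ is invariant. On it, $(g(t)-q)/(t-q)$ extends to a continuous function with values in $(0,1)$. So $|t_{\ell+1}-q|\le(1-c)|t_\ell-q|+2\epsilon$ for $k\le\ell<L$, and $\sum_{k\le\ell<L}|t_\ell-q|\le C$. Each of the positive Lipschitz functions $\varphi\in\{\gamma,\rho,g'\}$ therefore satisfies
\[
\prod_{\ell<k}\varphi(t_\ell)\asymp\varphi(1)^k,\qquad \prod_{j\le\ell<L}\varphi(t_\ell)\asymp\varphi(q)^{L-j}\quad(j\ge k).
\]
Since $\rho(q)=1$, we get $\Gamma\asymp(\beta/\sqrt\chi)^{L-k}$. Either $k=L$ or $t_L\le t_*$, and $k=0$ if $t_0\le1/2$. This proves (b) and the first claim of (c).

Taking $\varphi=\rho$ gives $u_k\asymp\chi^ku_0$. This proves the second claim of (c), and shows that $\chi^{-k}\asymp u_0+\chi^{-L}$. For an exact orbit, taking $\varphi=g'$ gives
\[
g_L'(t_0)\asymp\chi^k\beta^{L-k}=\beta^L\chi^{k(1+\alpha)}.
\]
The same argument applies with any $\ell\le L$ in place of $L$, which is the first estimate in \eqref{eq:xi}. Integrating it from $q$ to $t$ gives the second. Finally, $\xi$ has nonnegative Taylor coefficients, so $|\xi''(t)|\le\xi''(1/2)\le4\xi'(3/4)\le C\beta^L$ for $|t|\le1/2$. \qed

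\end{document}
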